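# A short proof of the lower bound for the sample complexity of multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Reaiche proved that the Sample Average Approximation method can need almost $\epsilon^{-2(T-1)}$ scenarios to solve a convex $T$-stage stochastic program to accuracy $\epsilon$, with an additional factor $(T-1)^{T-1}$. We give a short proof that uses only the fourth moment of a sum of random signs, the Cauchy–Schwarz inequality and the arithmetic–geometric mean inequality. It yields the exact exponent $2(T-1)$ and needs no relation between the constants that define the problem class. A variant for linear problems raises the additional factor to $(T-1)^{2(T-1)}$, as in the known upper bound.

**Keywords** Stochastic programming · Sample average approximation · Scenario trees · Lower bounds

## 1 Introduction

A stochastic program with $T$ stages and random data $\xi_2,\dots,\xi_T$ asks for a minimizer over $x_1\in X_1$ of

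$$
f(x_1):=F_1(x_1)+\mathbb E\Big[\inf_{x_2\in X_2(x_1,\xi_2)}F_2(x_2,\xi_2)+\mathbb E\Big[\cdots+\mathbb E\Big[\inf_{x_T\in X_T(x_{T-1},\xi_T)}F_T(x_T,\xi_T)\Big]\Big]\Big]. \tag{1}
$$

The decision $x_t$ lies in $\mathbb R^{n_t}$, the costs $F_t$ are continuous, $X_1$ is nonempty and closed, and $X_2,\dots,X_T$ are measurable multifunctions. Each expectation is conditional on the data already observed.

The Sample Average Approximation (SAA) method replaces the expectation over $\xi_t$ by an average over $N_t$ observations. This produces a tree with $N=N_2\cdots N_T$ scenarios. The question is how large $N$ must be for the first-stage SAA solutions to be $\epsilon$-optimal for (1) with a prescribed probability.

Upper bounds of order $\epsilon^{-2(T-1)}$, up to logarithms, were given by Shapiro [8] and extended by Reaiche [6]. Reaiche [7] then proved a nearly matching lower bound. His instances are multistage versions of a static example [9, Example 5.21], with first-stage cost $\|x\|^{2k}$ and Gaussian data. His proof computes the SAA minimizer, uses the monotonicity in $n$ of $\mathbb P[\chi_n^2>n]$, and takes $k$ large. Two further lemmas, on the mean and the rate function of a Gaussian norm, place the instances in the required class.

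We keep two ideas from [7]. The first-stage decision is frozen and exposed to linear noise at every later stage, and an inequality between means turns a bound on $\sum_t 1/N_t$ into a bound on $N$. We change the cost and the noise.

- The first-stage cost is $\lambda\|x\|$, with $\lambda$ just above $\epsilon$. One test point then shows that the method fails, and nothing is lost in the exponent.
- The noise consists of random signs. The Lipschitz modulus is then constant, so neither lemma is needed. A fourth moment replaces the chi-square distribution.

Both devices are standard elsewhere. For instances tuned to the target accuracy, see for example [1]. The moment argument is that of Paley and Zygmund [5], and it is applied to sums of signs for a learning-theoretic lower bound in [4].

Section 2 recalls the definitions and the known bounds. Section 3 contains the whole proof. Section 4, on which that proof does not depend, compares constants and treats linear problems, a case left open in [7]. Section 5 concludes.

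## 2 Definition of the sample complexity and the known bounds

We use the setting of [7]. For independent $\xi_2,\dots,\xi_T$ we have $f=F_1+\mathcal Q_2$, where $\mathcal Q_{T+1}\equiv0$ and

$$
Q_t(x,\xi):=\inf_{x'\in X_t(x,\xi)}\{F_t(x',\xi)+\mathcal Q_{t+1}(x')\},\qquad \mathcal Q_t(x):=\mathbb E\,Q_t(x,\xi_t). \tag{2}
$$

The tree is built by *identical conditional sampling*. For each $t$ one draws $N_t$ copies of $\xi_t$, all draws being independent, and replaces the expectation in (2) by the average over these copies. The resulting functions are $\hat{\mathcal Q}_t$ and $\hat f$, and $\bar\xi_t$ is the mean of the stage-$t$ sample. We write $v^*$ and $\hat v^*$ for the infima of $f$ and $\hat f$ over $X_1$, and put

$$
S^\epsilon:=\{x\in X_1:f(x)\le v^*+\epsilon\},\qquad \hat S^\delta:=\{x\in X_1:\hat f(x)\le\hat v^*+\delta\}.
$$

**Definition 1 (Sample complexity of an instance)** Let $0\le\delta<\epsilon$ and $0<\alpha<1$. Sample sizes $(N_2,\dots,N_T)$ are *viable* for a problem $(p)$ if

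$$
\mathbb P\big[\emptyset\ne\hat S^\delta\subseteq S^\epsilon\big]\ge1-\alpha
$$

holds for them and for all componentwise larger sizes. The infimum of $N_2\cdots N_T$ over viable sizes is denoted by $N(\epsilon,\delta,\alpha;p)$, with $\inf\emptyset=+\infty$.

**Definition 2 (Sample complexity of a class)** For a class $\mathcal C$ of problems, $N(\epsilon,\delta,\alpha;\mathcal C):=\sup_{p\in\mathcal C}N(\epsilon,\delta,\alpha;p)$.

Fix $\sigma>0$, $M>0$, $n\in\mathbb N$, $\gamma>1$ and $\beta>0$. From now on, $\mathcal C$ is the class of convex $T$-stage problems that satisfy the following conditions for $t=1,\dots,T-1$. Norms without a subscript are Euclidean.

- **(M0)** The vectors $\xi_2,\dots,\xi_T$ are independent.
- **(M1)** The function $f$ is finite on $X_1$.
- **(Mt.1)** A compact set $\mathcal X_t$ of diameter $D_t$ contains $X_t(x,\xi)$ for all $x\in\mathcal X_{t-1}$ and $\xi\in\operatorname{supp}\xi_t$. For $t=1$ this means $X_1\subseteq\mathcal X_1$.
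- **(Mt.2)** For some $\sigma_t>0$, all $x\in\mathcal X_t$ and all $\theta\in\mathbb R$,
$$\mathbb E\exp\big(\theta\,[Q_{t+1}(x,\xi_{t+1})-\mathcal Q_{t+1}(x)]\big)\le\exp(\sigma_t^2\theta^2/2).$$
- **(Mt.3)** Almost surely, $Q_{t+1}(\cdot,\xi_{t+1})$ is Lipschitz on $\mathcal X_t$ with a modulus $\chi_t=\chi_t(\xi_{t+1})$ whose moment generating function is finite near zero.
- **(Mt.4)** Almost surely, $X_{t+1}(\cdot,\xi_{t+1})$ is continuous on $\mathcal X_t$.
- **(UB)** With $L_t:=\mathbb E\chi_t$ and $I_t(y):=\sup_\theta\{\theta y-\log\mathbb Ee^{\theta\chi_t}\}$,
$$\sigma_t\le\sigma,\qquad D_tL_t\le M,\qquad n_t\le n,\qquad I_t(\gamma L_t)\ge\beta.$$

We quote the known bounds for comparison only. The upper bound of [6], restated in [7, (14)–(16)], gives for small $\epsilon-\delta$

$$
N(\epsilon,\delta,\alpha;\mathcal C)\le\left\lceil\frac{8\sigma^2(T-1)^2}{(\epsilon-\delta)^2}\left[n\log\frac{20\gamma M(T-1)}{\epsilon-\delta}+\log\frac{4(T-1)}{\alpha}\right]\right\rceil^{T-1}. \tag{3}
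$$

The main result of [7], its Proposition 2, assumes that $T\ge3$, that $\gamma^2/2\ge\beta+n\log2$, and that $\alpha$ is sufficiently small. Its conclusion is

$$
\lim_{\epsilon\to0+}\epsilon^{2(T-1)-z}\,N(\epsilon,0,\alpha;\mathcal C)=+\infty\qquad\text{for all }z\in(0,2(T-1)). \tag{4}
$$

In [7] the power of $\epsilon$ is printed in the denominator. Statement (4) is the intended one, and it implies the printed one.

The dependence on $n$ and $T$ appears in [7, (29)]. The instances $(p_k)$ used there, whose sub-Gaussian constant we call $\tau$, satisfy

$$
N(\epsilon,0,\alpha;p_k)\ge\left(\frac{n\tau^2(T-1)}{4\,\epsilon^{2-1/k}}\right)^{T-1} \tag{5}
$$

for $\epsilon<k^{-2k}$ and $\alpha<\mathbb P[\chi_1^2>1]\approx0.3173$. For static problems, another lower bound that is linear in the dimension is given in [2].

## 3 The main result

Let $T\ge2$, $0\le\delta<\epsilon$ and $0<\alpha<1/3$. Put

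$$
s:=\min\Big\{\sigma,\ \frac{M}{2\sqrt n}\Big\},
$$

and let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. For $\lambda>\epsilon$, define the convex problem $(q_\lambda)$ by the following data:

- $\xi_2,\dots,\xi_T$ are independent and uniform on $\{-s,s\}^n$;
- $X_1:=\mathbb B$ and $F_1(x_1):=\lambda\|x_1\|$;
- $X_t(x_{t-1},\xi_t):=\{x_{t-1}\}$ and $F_t(x_t,\xi_t):=-\langle\xi_t,x_t\rangle$ for $t=2,\dots,T$.

The decision never changes and the data have mean zero. Hence $Q_t(x,\xi)=-\langle\xi,x\rangle$, $\mathcal Q_t\equiv0$, and

$$
f(x)=\lambda\|x\|,\qquad\hat f(x)=\lambda\|x\|-\langle\eta,x\rangle,\qquad\text{where }\eta:=\bar\xi_2+\dots+\bar\xi_T.
$$

*The method fails when $\eta$ is large.* Let $r:=\lambda-\delta>0$ and suppose that $\|\eta\|>r$. Since $\hat f(x)\ge(\lambda-\|\eta\|)\|x\|$, we have $\hat v^*\ge\min\{0,\lambda-\|\eta\|\}$. The unit vector $e:=\eta/\|\eta\|$ therefore satisfies

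$$
\hat f(e)=\lambda-\|\eta\|\le\hat v^*+\delta,\qquad f(e)=\lambda>\epsilon=v^*+\epsilon.
$$

So $e\in\hat S^\delta\setminus S^\epsilon$. It follows that any viable sample sizes satisfy

$$
\mathbb P\big[\|\eta\|>r\big]\le\alpha. \tag{6}
$$

*Keeping $\eta$ small takes many scenarios.* With $N=N_2\cdots N_T$, the arithmetic–geometric mean inequality gives

$$
m:=\mathbb E\|\eta\|^2=ns^2\sum_{t=2}^T\frac1{N_t}\ \ge\ \frac{ns^2(T-1)}{N^{1/(T-1)}}. \tag{7}
$$

If $Y=\sum_j\pm a_j$ with independent fair signs, expanding the fourth power gives

$$
\mathbb EY^4=3\Big(\sum_ja_j^2\Big)^2-2\sum_ja_j^4\le3(\mathbb EY^2)^2. \tag{8}
$$

Each coordinate $\eta_i$ is such a sum, with $\mathbb E\eta_i^2=m/n$. Thus $\mathbb E\|\eta\|^4\le n\sum_i\mathbb E\eta_i^4\le3m^2$. By (6) and the Cauchy–Schwarz inequality,

$$
m\le r^2+\mathbb E\big[\|\eta\|^2\,\mathbf 1_{\{\|\eta\|>r\}}\big]\le r^2+\sqrt{3\alpha}\;m.
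$$

Combining this with (7), we obtain

$$
N\ge\left(\frac{(1-\sqrt{3\alpha})\,ns^2(T-1)}{r^2}\right)^{T-1}. \tag{9}
$$

*The instance belongs to $\mathcal C$.* Take $\mathcal X_t=\mathbb B$, so that $D_t=2$. Conditions (M0), (M1), (Mt.1) and (Mt.4) hold by construction. For $x\in\mathbb B$,

$$
\mathbb Ee^{-\theta\langle\xi_{t+1},x\rangle}=\prod_{i=1}^n\cosh(\theta sx_i)\le e^{\theta^2s^2\|x\|^2/2}\le e^{\theta^2s^2/2}, \tag{10}
$$

so (Mt.2) holds with $\sigma_t=s\le\sigma$. Condition (Mt.3) holds with the constant $\chi_t=\|\xi_{t+1}\|=s\sqrt n$. Hence $D_tL_t=2s\sqrt n\le M$ and $I_t(\gamma L_t)=\sup_\theta\theta(\gamma-1)L_t=+\infty$, which gives (UB).

The right-hand side of (9) is therefore a lower bound for $N(\epsilon,\delta,\alpha;\mathcal C)$ for every $\lambda>\epsilon$. Letting $\lambda\downarrow\epsilon$ proves the following result.

**Proposition 1** *Let $T\ge2$, and let $\sigma>0$, $M>0$, $n\in\mathbb N$, $\gamma>1$ and $\beta>0$ be arbitrary. For all $0\le\delta<\epsilon$ and $0<\alpha<1/3$,*

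$$
N(\epsilon,\delta,\alpha;\mathcal C)\ge\left(\frac{(1-\sqrt{3\alpha})\,\min\{n\sigma^2,\ M^2/4\}}{(\epsilon-\delta)^2}\right)^{T-1}(T-1)^{T-1}. \tag{11}
$$

*In particular, (4) holds for every $\alpha\in(0,1/3)$.*

For the last assertion, take $\delta=0$. Then (11) bounds $\epsilon^{2(T-1)-z}N(\epsilon,0,\alpha;\mathcal C)$ from below by a positive constant times $\epsilon^{-z}$.

## 4 Further considerations

We first compare (11) with the estimate (5) in two respects, and then turn to linear problems.

*The numerical constant.* The factor $1-\sqrt{3\alpha}$ falls below the $1/4$ of (5) when $\alpha>3/16$. With Gaussian data, our argument recovers $1/4$ over the whole range of (5).

After its feasible set is rescaled to $\mathbb B$, the instance $(p_k)$ differs from $(q_\lambda)$ only in having $F_1(x)=(\|x\|/k)^{2k}$ and $\xi_t\sim N(0,\tau^2I_n)$. Rescaling does not change $\sigma_t$, $D_tL_t$ or $I_t(\gamma L_t)$, and these quantities do not involve $F_1$. So whenever $\mathcal C$ contains $(p_k)$, it also contains $(q_\lambda)$ with these Gaussian data.

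For that instance (6) and (7) still hold, with $\tau$ in place of $s$. The variable $W:=n\|\eta\|^2/m$ is chi-square with mean $n$ and variance $2n$. For $n\ge2$, Cantelli's inequality $\mathbb P[W\le\mathbb EW-a]\le\operatorname{Var}W/(\operatorname{Var}W+a^2)$, valid for $a>0$, gives

$$
\mathbb P[W\le n/4]\le\frac{32}{32+9n}<\frac23.
$$

For $n=1$ this probability is at most $1/\sqrt{2\pi}<2/3$, by the bound on the normal density. Thus (6) forces $r^2>m/4$. Using (7) and letting $\lambda\downarrow\epsilon$, we get

$$
N(\epsilon,\delta,\alpha;\mathcal C)\ge\left(\frac{n\tau^2(T-1)}{4(\epsilon-\delta)^2}\right)^{T-1}\qquad\text{for all }\alpha<1/3.
$$

Since $\epsilon<1$ in (5), this exceeds the right-hand side of (5) for every $k$.

*Fixed instances.* The hard instance in Section 3 depends on $\epsilon$, as Definition 2 permits. To obtain one that does not, keep the random signs and take $F_1(x)=\varphi(\|x\|)$ with $\varphi(\rho)=(\rho/k)^{2k}$, as in [7].

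Let $\delta=0$ and $\epsilon<k^{-2k}$, and let $\rho_0<1$ be the positive solution of $\varphi(\rho_0)=\epsilon$. The norm of the SAA solution minimizes $\varphi(\rho)-\rho\|\eta\|$ on $[0,1]$, so it exceeds $\rho_0$ when $\|\eta\|>\varphi'(\rho_0)$. Hence (6) and (9) hold with $r^2=\varphi'(\rho_0)^2=4\epsilon^{2-1/k}$. This is the rate in (5), for a single instance of $\mathcal C$.

*Linear problems and the factor $(T-1)^{2(T-1)}$.* In $(q_\lambda)$ the sampling errors of different stages partly cancel. They add up if the decision maker can bet on each of them separately. Javeed and Milz [3, Example 1.1] use this mechanism to exhibit an accumulating bias in the optimal *value* of a sampled control problem. We turn the bias into a wrong first-stage *decision* by charging for the right to bet.

Let $n\ge3$, $d:=n-2$ and $\kappa:=s/\sqrt d$, and keep $s$, $\lambda$ and $r$ from Section 3. Write $x_t=(u_t,w_t,y_t)\in\mathbb R\times\mathbb R\times\mathbb R^d$. Here $u_t$ is the betting limit, $y_t$ is the next bet, and $w_t$ records the outcome of the previous bet. Put

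$$
\mathcal X:=\{(u,w,y):0\le u\le1,\ |w|\le1,\ \|y\|_\infty\le u\},
$$

and consider the following data:

- $\xi_2,\dots,\xi_T$ are independent and uniform on $\{-1,1\}^d$;
- $X_1:=\mathcal X$ and $F_1(x_1):=\lambda u_1$;
- for $t\ge2$, $F_t(x_t,\xi_t):=-\kappa d\,w_t$, and $X_t(x_{t-1},\xi_t)$ is defined by
$$u_t=u_{t-1},\qquad w_t=\langle\xi_t,y_{t-1}\rangle/d,\qquad\|y_t\|_\infty\le u_t.$$

This problem is *linear*: it has linear costs and finitely many linear equality and inequality constraints. Backward induction in (2) gives, for $x=(u,w,y)\in\mathcal X$,

$$
Q_t(x,\xi)=-\kappa\langle\xi,y\rangle,\qquad\mathcal Q_t(x)=0,\qquad\hat{\mathcal Q}_t(x)=-\kappa\langle\bar\xi_t,y\rangle-\kappa u\sum_{j=t+1}^T\|\bar\xi_j\|_1.
$$

The induction step uses $\max\{\langle a,y'\rangle:\|y'\|_\infty\le u\}=u\|a\|_1$. Thus $f(x)=\lambda u$, while the minimum of $\hat f$ for fixed $u$ is

$$
u(\lambda-Z),\qquad\text{where }Z:=\kappa\sum_{t=2}^T\|\bar\xi_t\|_1.
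$$

If $Z>r$, a minimizer of $\hat f$ subject to $u=1$ lies in $\hat S^\delta\setminus S^\epsilon$. So viable sample sizes satisfy $\mathbb P[Z>r]\le\alpha$.

Each coordinate $Y$ of $\bar\xi_t$ has $\mathbb EY^2=1/N_t$. Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ and (8) give $\mathbb E|Y|\ge(3N_t)^{-1/2}$. Put $A:=\kappa d\sum_tN_t^{-1/2}$. Then $\mathbb EZ\ge A/\sqrt3$, and $(\mathbb EZ^2)^{1/2}\le A$ by the triangle inequality in $L^2$. Consequently,

$$
A/\sqrt3\le\mathbb EZ\le r+\mathbb E\big[Z\,\mathbf 1_{\{Z>r\}}\big]\le r+\sqrt\alpha\,A.
$$

By the arithmetic–geometric mean inequality, $A\ge s\sqrt d\,(T-1)N^{-1/(2(T-1))}$. Therefore

$$
N^{1/(T-1)}\ge\frac{(1-\sqrt{3\alpha})^2\,ds^2(T-1)^2}{3r^2}.
$$

It remains to check that the problem is in $\mathcal C$. Take $\mathcal X_t=\mathcal X\subseteq[-1,1]^n$, so that $D_t\le2\sqrt n$. For $x\in\mathcal X$, the set

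$$
X_{t+1}(x,\xi)=\{u\}\times\{\langle\xi,y\rangle/d\}\times[-u,u]^d
$$

lies in $\mathcal X$ and depends continuously on $x$. This gives (Mt.1) and (Mt.4), while (M0) and (M1) are clear. Since $\kappa\|y\|\le s$, the computation in (10) gives (Mt.2) with $\sigma_t=s$. Condition (Mt.3) holds with the constant $\chi_t=\kappa\sqrt d=s$. Hence $D_tL_t\le M$ and $I_t(\gamma L_t)=+\infty$, so (UB) holds.

Letting $\lambda\downarrow\epsilon$ proves the following result.

**Proposition 2** *Under the hypotheses of Proposition 1, suppose that $n\ge3$, and let $\mathcal L$ be the class of linear problems in $\mathcal C$. With $s=\min\{\sigma,M/(2\sqrt n)\}$,*

$$
N(\epsilon,\delta,\alpha;\mathcal L)\ge\left(\frac{(1-\sqrt{3\alpha})^2\,(n-2)\,s^2}{3(\epsilon-\delta)^2}\right)^{T-1}(T-1)^{2(T-1)}. \tag{12}
$$

## 5 Discussion

Proposition 1 obtains the main result of [7] from one test point and one moment inequality. It also removes the loss $z$ in the exponent, allows $\delta>0$, and drops the condition linking $\gamma$, $\beta$ and $n$. Its instances have a constant Lipschitz modulus, as assumed in [8], whereas the Gaussian instances of [7] do not.

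Proposition 2 shows that the factor $(T-1)^{2(T-1)}$ in the upper bound is needed, even for linear problems. Suppose that $n\ge3$, $M\ge2\sigma\sqrt n$, $\alpha<1/3$ is fixed and $\epsilon-\delta$ is small. Then the $(T-1)$-th roots of (3) and (12) differ only by a constant and a logarithmic factor. We have not determined whether that logarithm is necessary, or whether the factor $(T-1)^{2(T-1)}$ is needed when $n\le2$.

## References

1. A. Agarwal, P.L. Bartlett, P. Ravikumar, M.J. Wainwright, Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization, IEEE Transactions on Information Theory 58 (2012) 3235–3249.
2. V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, Advances in Neural Information Processing Systems 29 (2016).
3. A. Javeed, J. Milz, Sampling error in time-discretized stochastic optimal control, arXiv:2611.31632, 2026.
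4. Q. Liu, Z. Lu, A tight lower bound for uniformly stable algorithms, arXiv:2012.13326, 2020.
5. R.E.A.C. Paley, A. Zygmund, On some series of functions (3), Proceedings of the Cambridge Philosophical Society 28 (1932) 190–205.
6. M.M.C.R. Reaiche, Revisiting some results on the sample complexity of multistage stochastic programs and some extensions, Optimization Online, e-print 5183, 2015.
7. M.M.C.R. Reaiche, A note on sample complexity of multistage stochastic programs, Operations Research Letters 44 (2016) 430–435. Equation numbers and quoted formulas refer to the preprint version.
8. A. Shapiro, On complexity of multistage stochastic programs, Operations Research Letters 34 (2006) 1–8.
9. A. Shapiro, D. Dentcheva, A. Ruszczyński, Lectures on Stochastic Programming: Modeling and Theory, 3rd edition, SIAM, Philadelphia, 2021.
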